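\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\proof}{\noindent\textit{Proof. }}
\newcommand{\ideaproof}{\noindent\textit{Idea of the proof }}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dG}{\mbox{dyn-}\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\phase}[1]{\medskip\noindent\underline{#1}}

\title{\textbf{Distributed Community Detection\\ in Semi-Random Dynamic Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dynamic Planted Bisection Model a new graph is drawn at every step. Two nodes are joined with probability $p$ if they are in the same hidden community, and with probability $q<p$ if they are not. For constant expected degree and any constant ratio $p/q$, the nodes can find the communities in polylogarithmic time with short messages.

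We show that this speed does not survive a slight and apparently helpful perturbation. Let an adversary that has seen the past raise the probabilities inside the communities, and lower those between them, by factors within $1\pm\eta$. For every constant ratio $p/q>1$ and every small constant $\eta>0$, the optimal time with polylogarithmic messages becomes
\[ \exp\big((\log n)^{1/2+o(1)}\big). \]
Every protocol needs $\exp(\Omega(\sqrt{\log n/\log^* n}))$ steps just to beat random guessing, even with identifiers and unlimited memory. A label propagation protocol recovers the communities exactly in $\exp(O(\sqrt{\log n}))$ steps.
\end{abstract}

\section{Introduction}

Members of a social group meet more often than strangers do, and so do the devices they carry. An opportunistic network can exploit this if its nodes first discover their groups, using short messages and no server. Protocols for this task are mostly analyzed with contact rates that are fixed in advance. We ask how long the task takes when the rates may react slightly to the execution, and only in the direction that makes the groups more pronounced.

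\head{The Static Model and Monotone Adversaries.}
In the Planted Bisection Model \cite{DF89} the nodes form two hidden halves. A pair is an edge with probability $p$ inside a half and $q<p$ across. The standard test of robustness, due to Feige and Kilian \cite{FK01} after Blum and Spencer \cite{BS95}, lets a \emph{monotone adversary} add edges inside the communities and delete edges between them.

Centralized algorithms pass this test well. Semidefinite programming still finds the bisection \cite{FK01}. Moitra, Perry and Wein \cite{MPW16} proved that the adversary does move the threshold for partial recovery, but by at most a constant factor once the degree is large enough. Later algorithms tolerate malicious changes too \cite{LM22,HHMRS26}. All these algorithms have access to the whole graph.

\head{Distributed Protocols.}
Clementi, Di Ianni, Gambosi, Natale and Silvestri \cite{CDGNS} studied the dynamic model $\dG(n,p,q)$, where the communities stay fixed and the edges are redrawn at every step. Their protocol is based on label propagation \cite{RAK07}. It takes $O(\log n)$ steps for $p=\Theta(1/n)$, provided that $p/q\ge n^{b}$ for a constant $b>0$. Their experiments suggest that it also tolerates irregular edge probabilities.

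Later work removed the need for a large ratio. Becchetti et al.\ \cite{BCNPT17,BCM18} did so with averaging. Mallmann-Trenn, Musco and Musco \cite{MMM18} used Oja's method in the sequential version of the model, with polylogarithmically many contacts per node for any constant ratio. Protocols for static graphs appear in \cite{KPS13,FMP19}. We know of no earlier lower bound that separates the random and semi-random cases for distributed protocols.

\head{The Semi-Random Dynamic Model.}
Let $n$ be even. The communities are given by a uniformly random $\sigma\in\{\pm1\}^n$ with $\sum_u\sigma_u=0$. Let $0<q<p$ and $0\le\eta\le1$. Before each step $t$, an adversary chooses probabilities
\[
p^t_{uv}\in[\,p,(1+\eta)p\,]\ \text{ if }\sigma_u=\sigma_v,\qquad
p^t_{uv}\in[\,(1-\eta)q,q\,]\ \text{ if }\sigma_u\ne\sigma_v .
\]
The edges of step $t$ are then drawn independently with these probabilities. The adversary knows $\sigma$, the protocol and the execution so far, including the coins tossed in earlier steps. It does not know present or future coins. The case $\eta=0$ is $\dG(n,p,q)$.

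In a protocol of \emph{bandwidth} $B$, the endpoints of each edge hold a conversation of at most $B$ bits. It depends on what the two nodes knew at the start of the step and on fresh coins, and not on their other edges in that step. This includes the usual local broadcast model \cite{KLO10}. Nodes have a common clock, know $n,p,q$, and have unlimited memory and computing power. Each node finally outputs $Z(u)\in\{\pm1\}$, and the labeling is \emph{good} if $Z=\pm\sigma$. Logarithms are natural, and w.h.p.\ means with probability $1-n^{-\Omega(1)}$.

\head{Our Contribution.}
The main result is a lower bound for all protocols. It holds even if the nodes have distinct identifiers in $[n]$, see those of their neighbors, and share their coins.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$. Let $K$ be an integer with
\[ (\log\log n)^3\ \le\ \log K\ \le\ c\sqrt{\frac qp\cdot\frac{\log n}{\log^* n}}, \]
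and let $pn\le K$ and $\eta\ge1/K$. For every protocol of bandwidth at most $K$ that stops within $K$ steps, there is an adversary such that w.h.p.\ $\big|\sum_u\sigma_uZ(u)\big|\le n^{7/8}$.
\end{theorem}

For a constant ratio this is tight up to the factor $\sqrt{\log^* n}$ in the exponent.

\begin{theorem}\label{thm:upper}
Let $pn>qn>0$ be constants and let $\eta\le\frac{p-q}{16(p+q)}$. There is a protocol for anonymous nodes, which broadcast $O(\log n)$ bits per step, that against every adversary w.h.p.\ computes a good labeling in $\exp(O(\sqrt{\log n}))$ steps.
\end{theorem}

The slowdown needs both the adversary and the bandwidth limit. For constant $pn$ and $qn$ the running times are as follows; the easy entries are proved in App.~\ref{app:easy}.
\begin{center}
\begin{tabular}{l|c|c}
 & $\eta=0$ & small constant $\eta>0$\\ \hline
unlimited bandwidth & $O(\log n)$ & $O(\log n)$\\
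polylogarithmic bandwidth & $(\log n)^{O(1)}$ & $\exp\big((\log n)^{1/2+o(1)}\big)$
\end{tabular}
\end{center}
Theorem~\ref{thm:lower} also shows that robust protocols cannot dispense with a growing ratio, of the kind assumed in \cite{CDGNS}. If the time, the bandwidth, $pn$ and $1/\eta$ are all polylogarithmic, then detection requires $p/q\ge\log n/(\log\log n)^7$. Our adversary is adaptive, so there is no conflict with the experiments in \cite{CDGNS}, where the irregularities are fixed beforehand.

\subsection{The Two Bounds: Overview}

Fast protocols amplify a small bias. Some statistic of the messages differs slightly between the communities, and contacts multiply the difference. An adversary that knew the statistic could cancel it. But it cannot cancel all statistics, since a message may name its sender and other nodes, and these names determine their communities.

Our adversary cancels only the information that has traveled far. Crossing $k$ edges weakens a signal by a factor $\lambda^k$, where $\lambda=(p-q)/(p+q)$. A node is reached by $K^{\Theta(k)}$ paths of length $k$, but it receives only $K^{O(1)}$ bits about them. For $k=\Theta(\frac pq\log K)$, the part of their contribution that the node retains is small enough to be offset by a tiny change of the probabilities.

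The offsets are themselves signals and travel on. So the adversary must avoid subtracting the same signal twice, and must remove the noise that it injects. It does this by acting at well-spaced positions of each path and recording what it has subtracted. As a result no bias travels more than $O(k\log^* n)$ hops. Random fluctuations of size $n^{-\Omega(1)}$ are amplified by at most $K^{O(k\log^* n)}$, and they stay negligible.

The protocol uses the room that this leaves. It spreads many labels at once over only $O(\sqrt{\log n})$ hops. After each hop it decides at random which labels to keep.

\head{Borrowed Ideas.}
We add signs to edges as in the censored block model \cite{ABBS14}. We bound what few bits can retain by a Fourier inequality, as is done in streaming lower bounds \cite{KKS15}. The attenuation $\lambda^k$ also explains why few corrupted leaves can hide the root of a broadcast tree \cite{HL24}. The spacing comes from Cole and Vishkin \cite{CV86}, and the union bound over short descriptions from adaptive data analysis \cite{DFH15}. Lists of labels are used in \cite{XSL11}.

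\section{The Lower Bound: Formal Description}\label{sec:lower}

Assume the hypotheses of Theorem~\ref{thm:lower}. We may take $\eta=1/K$ and let the protocol run for exactly $K$ steps. Fix all its coins; the adversary's choice for step $t$ will use only those of earlier steps.

The \emph{history} of a node consists of its identifier and, for each past step, its neighbors' identifiers and its conversations. A conversation is a function of two histories, which we extend arbitrarily to pairs that cannot occur. The output is a function of the final history. Put
\[
\chi=1-\lambda,\quad \varepsilon=\frac\chi4,\quad \bar\lambda=\lambda+\frac{\eta\chi}4,\quad
\lambda_1=\frac{\bar\lambda}{1-\varepsilon},\quad \theta=\frac{\eta\chi}{20K},\quad \kappa_t=1+(t-1)\theta^2 .
\]
Then $\chi\ge q/p\ge1/K$ and $\lambda_1\le1-\chi/2$. Let $k$ be the least power of two above $30\chi^{-1}\log K$. Thus $\lambda_1^k\le K^{-15}$, and $k\le\log n$ if $c$ is small.

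\head{Stage I: The Adversary}

\phase{Marking paths.}
A \emph{word} is a strictly increasing sequence in $[K]$. It will list the steps at which a path crosses its edges. The next lemma is proved in App.~\ref{app:parse}.

\begin{lemma}\label{lem:parse}
There are an integer $L$ with $2k\le L=O(k\log^* n)$, and a map $x(\cdot)$ from words of length at least $L$ onto a set of at most $K^2$ \emph{codes}, some of them \emph{marked}, with these properties.
\begin{itemize}
\item[(i)] The code $x=x(w)$ depends only on the last $L$ letters of $w$. It determines the last letter, which we write $t(x)$.
\item[(ii)] The code $x(ww')$ depends only on $x(w)$ and $w'$. We write it $x(w)\cdot w'$.
\item[(iii)] Call a position $i\ge L$ of a word marked if the prefix of length $i$ has a marked code. Marked positions are at least $k$ apart, and any $2k$ consecutive positions from $L$ on contain one.
\end{itemize}
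\end{lemma}

Since $L\log K=O(c^2\log n)$, we can choose $c$ so that every quantity of the form $K^{O(L)}$ below is at most $R=n^{1/100}$.

\phase{Hidden bits.}
The adversary keeps several \emph{bits}, with values $\pm1$, for each node $u$. The first is $\sigma_u$. At the end of step $t$ it creates an \emph{offset} $b^t_u$, and a \emph{record} $c^x_u$ for each marked code $x$ with $t(x)=t$. Bits never change, and a bit not yet created counts as $0$. The \emph{effective spin} of $u$ is
\[ s_u=\sigma_u+\theta\sum_r b^r_u . \]
A \emph{source} is one of the symbols $s,c^x$, and a \emph{target} is one of the symbols $b^t,c^x$. Let $\Omega$ be the set of (source, target) pairs. Then $|\Omega|\le4K^4$.

\phase{Links.}
In step $t$ each pair $\{u,v\}$ independently becomes a \emph{link} with probability $p+q$. Each link $e$ gets a type and a \emph{sign} $Y_e\in\{\pm1\}$.
\begin{itemize}
\item With probability $1-\varepsilon$ it is \emph{regular}. Its sign has mean $\lambda_1s_us_v/\kappa_t$.
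\item Otherwise it is a \emph{probe}, of a uniformly random type $(\alpha,\beta)\in\Omega$. Its sign is uniform. At $u$ the adversary stores a \emph{reading} $\zeta_e\in\{\pm1\}$ of mean $\alpha_v/2$, and likewise at $v$.
\end{itemize}
The edges of step $t$ are the links of sign $+1$. The nodes see only these edges, and not their types. To realize this, the adversary announces the resulting edge probabilities and afterwards samples the other variables from their conditional law.

\begin{lemma}\label{lem:legal}
Whatever the values of the bits, these probabilities are allowed by the model.
\end{lemma}
\proof
Let $\mu=K\theta=\eta\chi/20$. Then $\sigma_u\sigma_vs_us_v/\kappa_t\in[1-3\mu,1+3\mu]$. As $\lambda_1(1+3\mu)\le1$, the signs are well defined. The edge probability is $(p+q)(1+J)/2$, where $J=\bar\lambda s_us_v/\kappa_t$ and $\sigma_u\sigma_vJ\in[\lambda,\lambda+\eta\chi]$. Since $(p+q)\chi/2=q$, it lies in $[p,p+\eta q]$ inside a community and in $[q-\eta q,q]$ across.
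\qed

We treat a node with more than $\Delta=K^2$ links in a step as having none. W.h.p.\ this never occurs, so the process still describes the true execution. There are now only $\exp(O(K^4))$ histories.

\phase{Views and new bits.}
The \emph{view of depth $0$} of a node is its history. Its \emph{view of depth $j\ge1$} contains its identifier and, for each link it had in each step $r$, the type, the sign, and the following data:
\begin{itemize}
\item for a regular link, the view of depth $j-1$ of the other endpoint at time $r-1$;
\item for a probe, the history of the other endpoint at time $r-1$, and the reading.
\end{itemize}
A view is a tree that stops at probes, and it determines the history.

To create a bit $\beta$ of $u$ at the end of step $t$, take the view of depth $L$ of $u$. A probe $e$ in this view starts a path to $u$ whose other links are regular. Let $w_e$ be the word of this path, $e$ included. For a word $w$ and a marked code $x$, define
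\[
\Gamma(\alpha,w,c^x)=\begin{cases}
\ \ 1&\text{if }\alpha=s,\ |w|=L,\ x(w)=x,\\
-1&\text{if }\alpha=c^{x'},\ k\le|w|<L,\ x'\cdot w=x,\\
\ \ 0&\text{otherwise,}\end{cases}
\]
and $\Gamma(\alpha,w,b^t)=-\theta^{-1}\sum_{x:\,t(x)=t}\Gamma(\alpha,w,c^x)$. So a record estimates the signal that left $L$ hops ago, minus what has been subtracted since. The offset subtracts this remainder.

Let $\cE$ be the set of probes $e$ in the view that have a type $(\alpha_e,\beta)$ with $\Gamma(\alpha_e,w_e,\beta)\ne0$. Consider all assignments of signs to $\cE$ that, with the rest of the view unchanged, give $u$ its actual history. Let $\hat Y_e$ be the average sign of $e$ over these assignments. Put $P_\ell=\varepsilon(1-\varepsilon)^{\ell-1}/|\Omega|$ and
\begin{equation}\label{eq:mean}
M=\sum_{e\in\cE}A_e\zeta_e,\qquad
A_e=\Gamma(\alpha_e,w_e,\beta)\ \frac{2\bar\lambda^{|w_e|}}{P_{|w_e|}}\ \hat Y_e\prod_{e'}Y_{e'},
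\end{equation}
where $e'$ runs over the regular links of the path of $e$. The new bit is drawn with fresh randomness. Its mean is $\mathrm{clip}(M)$, the point of $[-1,1]$ nearest to $M$. Since $|w_e|\ge k$,
\begin{equation}\label{eq:small}
|A_e|\ \le\ \frac{2|\Omega|\lambda_1^k}{\theta\varepsilon}\,|\hat Y_e|\ \le\ K^{-3}|\hat Y_e| .
\end{equation}

\head{Stage II: The Analysis}

\smallskip\noindent
The \emph{state} of a node consists of its bits and its view of depth $L$. It can be written with at most $R$ binary digits. A new state is obtained from the old states of the node and of its link partners by a fixed random \emph{rule}. The \emph{flip} of a state negates all its bits and readings, and leaves the history unchanged. The rule commutes with flipping all the states involved. A function is \emph{odd} if the flip negates it.

\phase{A single bias dies out.}
Define random trees $\cT(t,j)$ as follows. The tree $\cT(t,0)$ is a \emph{leaf}, which carries a state of time $t$. For $j\ge1$, the root of $\cT(t,j)$ is an \emph{inner node of height $j$}, with independent uniform identifier and $\sigma$. In each step $r\le t$ it has a Poisson number of links, with mean $n(p+q)$; this number is replaced by $0$ if it exceeds $\Delta$. The links lead to the roots of independent copies of $\cT(r-1,j-1)$, and the node applies the rule. Set $N=7L+2$.

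\begin{theorem}\label{thm:range}
Fix the shape of $\cT(t,N)$, and let the leaves have independent states with flip-invariant laws. Let $g$ be an odd function of the state of one leaf, and $F$ a function of the state of the root, with $|g|,|F|\le1$. Then $|\E[gF]|\le n^{-2}$.
\end{theorem}
\ideaproof (see App.~\ref{app:range} for the proof). Histories are short, so $\sum\hat Y_e^2=O(K^4)$ and $M$ is almost never clipped. The correlations with $g$ then obey a linear recursion along the path from the leaf to the root. At a marked position this recursion returns zero.
\qed

\phase{The network stays symmetric.}
Let $\pi_t$ be the empirical distribution of the $n$ states at time $t$, and $\tilde\pi_t$ its image under the flip. Put $\pi_t^\pm=(\pi_t\pm\tilde\pi_t)/2$.

A \emph{test of size $h$} is a function from states to $[-1,1]$ computed by a program of at most $h$ binary digits. Programs have unlimited time, exact real arithmetic, and free access to the parameters, the output function and the transition probabilities of the rule. There are fewer than $2^{h+1}$ such tests, and they do not depend on the execution. For a signed measure $\nu$, let $\|\nu\|_h$ be the maximum of $|\nu(F)|$ over these tests.

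\begin{theorem}\label{thm:sym}
W.h.p.\ $\|\pi_t^-\|_{n^{0.42}}\le n^{-1/8}$ for all $t\le K$.
\end{theorem}
\ideaproof (see App.~\ref{app:sym} for the proof). For small tests, $\pi_t$ is close to the law of the root of $\cT(t,N)$ with leaves drawn from the earlier $\pi_r$. Expand this law in the measures $\pi_r^-$. Theorem~\ref{thm:range} removes the linear terms, and the remainder is quadratically small.
\qed

The product of a node's $\sigma$ and its output is an odd test of constant size. Hence Theorem~\ref{thm:sym} implies Theorem~\ref{thm:lower}.

\section{The Protocol: Formal Description}\label{sec:upper}

Assume the hypotheses of Theorem~\ref{thm:upper}. Constants may now depend on $pn$ and $qn$. The three theorems of this section are proved in App.~\ref{app:protocol}.

Nodes first draw names from $[n^4]$, which are distinct w.h.p. Every edge probability is at least $q/2$. So by Fact~\ref{fact:flood} the smallest of any set of $O(\log n)$-bit items can be flooded in $O(\log n)$ steps. By repetition, any $m$ items can be \emph{published} in $O(m\log n)$ steps. The node with the smallest name is the leader.

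\phase{Phase 1: Label Propagation with Random Extinction.}
Let $D$ be the least power of two above $\exp(C_1\sqrt{\log n})$. Let $I$ be the least integer with $(C_0D)^I>n/D^5$. Here $C_0$ and $C_1$ are large constants. The labels are the names, and initially all are alive. Each node has a list, which at first contains only its own name. The following is repeated $I$ times.
\begin{itemize}
\item For $W=D^5$ steps, each node broadcasts a fresh uniformly random entry of its list.
\item The leader then draws and publishes a seed of $O(\log^2n)$ bits. It keeps each living label alive with probability $1/D$, and these choices are $2\lceil\log n\rceil$-wise independent.
\item Each node replaces its list by the multiset of labels that it has just received and that are still alive.
\end{itemize}
Let $\mu_u(j)$ be the fraction of the list of $u$ taken by label $j$. A \emph{candidate} is a labeling
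\[ f(u)=\mathrm{sign}\Big(\sum_j\mu_u(j)\,o_j-\vartheta\Big), \]
where $o$ assigns a sign to each living label, $\vartheta\in[-1,1]$ is a multiple of $1/D$, and $\mathrm{sign}(0)=1$.

\begin{theorem}\label{thm:p1}
After Phase 1, w.h.p., every list has $\Theta(D^4)$ entries, at most $\Lambda=C_0^ID^6$ labels are alive, and $\sigma$ is a candidate.
\end{theorem}

\phase{Phase 2: Choosing a Candidate.}
Let $m=\Lambda^2$ and let $\xi>0$ be a small constant. In a single step the nodes broadcast their names. Each node, and each edge of that step, is sampled independently with probability $m/n$; the endpoint with the smaller name tosses the coin for an edge. The living labels, the samples and the lists of all nodes involved are published.

Among the candidates whose sum over the sampled nodes is at most $\xi m$ in absolute value, every node finds the first one that maximizes $\sum f(u)f(v)$ over the sampled edges. This is an exhaustive local search. Node $u$ then computes $f(u)$ from its own list.

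\begin{theorem}\label{thm:p2}
W.h.p.\ the chosen $f$ differs from one of $\pm\sigma$ on $O(\xi)n$ nodes.
\end{theorem}

\phase{Phase 3: Majority Rule.}
As in \cite{CDGNS}, each node broadcasts $f(u)$ for $C_2\log n$ steps and outputs the majority of the values it receives.

\begin{theorem}\label{thm:p3}
If $\xi$ is small and $C_2$ is large, the output is w.h.p.\ a good labeling.
\end{theorem}

\head{Overall Completion Time.}
Since $I=O(\sqrt{\log n})$, both $D$ and $\Lambda$ are $\exp(O(\sqrt{\log n}))$. The three phases take $O(ID^5+\Lambda^2D^4\log n)$ steps. This proves Theorem~\ref{thm:upper}.

\section{Conclusions}

A slight monotone perturbation costs little when nodes can exchange everything they know. With short messages it raises the time of community detection from polylogarithmic to $\exp((\log n)^{1/2+o(1)})$. We do not know whether the factor $\log^* n$ can be removed, or whether Theorem~\ref{thm:upper} extends to all $\eta\le1$. We also leave open the optimal time when the perturbation is fixed before the execution, and when nodes may relay information within a step.

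\appendix

\section{Two Easier Settings}\label{app:easy}

\begin{fact}
Let $pn>qn>0$ be constants. A good labeling can be found with probability $1-o(1)$
\begin{itemize}
\item[(a)] in $O(\log n)$ steps with unlimited bandwidth, if $\eta\le1/2$;
\item[(b)] in $O(\log^5n)$ steps with bandwidth $O(\log n)$, if $\eta=0$.
\end{itemize}
\end{fact}
\proof
(a) Flood the first $C$ snapshots, and compute a minimum bisection $f$ of their union, counting multiplicities. If $C$ is a large constant, then by Freedman's inequality the cuts of all bisections are w.h.p.\ within $\xi Cn$ of their compensators. By (\ref{eq:cut}), $f$ differs from one of $\pm\sigma$ on $O(\xi)n$ nodes. Now run Phase 3.

(b) We use averaging, as in \cite{BCNPT17}. Let $y$ be the indicator vector of the leader, with $1/n$ subtracted from each entry. In one iteration the nodes broadcast $y$ for $W=\lceil\log^4n\rceil$ steps. Then $u$ adds $2(y_v-y_u)/(n(p+q)W)$ to $y_u$ for each value $y_v$ received. The sum of the entries stays zero. The new vector is $\lambda(\sigma\cdot y)\sigma/n+z$, where $z$ is a sum of independent centered edge terms. Since $\sum_{u<v}(y_u-y_v)^2=n\|y\|^2$, both $\E\|z\|^2$ and $\E(\sigma\cdot z)^2$ are $O(\|y\|^2/W)$.

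So, with probability $1-o(1)$, we have $\|z\|,|\sigma\cdot z|\le\|y\|/\log n$ in each of $O(\log n)$ iterations. The ratio $S=|\sigma\cdot y|/\|y\|$ is initially at least $1$, and its next value is at least
\[ \frac{\lambda S-1/\log n}{\lambda S/\sqrt n+1/\log n}. \]
It therefore at least doubles until it passes $\sqrt n/4$, and from then on it is $(1-o(1))\sqrt n$. Apply Phase 3 to $\mathrm{sign}(y)$. As $\|y\|\ge n^{-O(1)}$ throughout, the exchanged values may be rounded to $O(\log n)$ bits.
\qed

\section{Useful Tools}

Besides Hoeffding's inequality, with and without replacement, we use the following results.

\begin{fact}[Freedman \cite{F75}]
Let a martingale start at $0$, with increments at most $b$ in absolute value and conditional variances summing to at most $V$. Its final value exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2bx/3))$.
\end{fact}

\begin{fact}[Level-one inequality \cite{IMR14}]\label{fact:level}
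If $Y$ is uniform on $\{\pm1\}^m$ and $A$ is an event of probability $a>0$ determined by $Y$, then $\sum_i\E[Y_i\mid A]^2\le2\log(1/a)$.
\end{fact}

\begin{fact}[Cole and Vishkin \cite{CV86}]\label{fact:cv}
Given a proper coloring of an oriented path with $m$ colors, a maximal independent set can be selected so that the decision at each point depends only on the colors within distance $O(\log^*m)$.
\end{fact}

\begin{fact}[Flooding \cite{CMMPS08}]\label{fact:flood}
On independent Erd\H{o}s--R\'enyi snapshots with edge probability $\Omega(1/n)$, flooding from a given node w.h.p.\ takes $O(\log n)$ steps. Repetition reduces the failure probability to $n^{-10}$.
\end{fact}

\section{Proofs of the Lower Bound}

\subsection{Marking Paths: Proof of Lemma \ref{lem:parse}}\label{app:parse}

Let $r_1<r_2<\cdots$ be a word. For $i<i'$, let $\mathrm{col}(i,i')$ be the index of the most significant binary digit in which $r_i$ and $r_{i'}$ differ. For $i<i'<i''$, the number $r_{i'}$ has a $1$ at index $\mathrm{col}(i,i')$ and a $0$ at index $\mathrm{col}(i',i'')$. So these two indices differ, and $\mathrm{col}(i,i'')$ is the larger of them.

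We construct sets of positions $S_0,\dots,S_{\log_2k}$ such that the gaps of $S_j$ lie in $[2^j,2^{j+1})$. Let $S_0$ contain all positions. Given $S_j$, color each of its points $i$ by $\mathrm{col}(i^-,i)$, where $i^-$ is the previous point. This is a proper coloring of a path, with $O(\log K)$ colors. Select a maximal independent set by Fact~\ref{fact:cv}. Its gaps lie in $[2^{j+1},6\cdot2^j)$. Add an integer midpoint to each gap of length at least $2^{j+2}$.

Membership in the resulting set depends only on the points of $S_j$ within some distance $R_j=O(2^j\log^* n)$, and on their colors. Let $S_{j+1}$ be this set shifted to the right by $R_j$. Membership of $i$ in $S_{j+1}$ then depends only on the colored points of $S_j$ in $[i-2R_j,i]$. Each set is defined from the first position at which the data it needs are available.

The code at position $i$ consists of $r_i$ and, for each $j$, the following:
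\begin{itemize}
\item the colors and the distances from $i$ of the $O(\log^* n)$ points of $S_j$ in $[i-2R_j,i]$;
\item the value $\mathrm{col}(i',i)$ for the last point $i'<i$ of $S_j$.
\end{itemize}
It is marked if $i\in S_{\log_2k}$. The code is a function of the last $L=O(\sum_jR_j)=O(k\log^* n)$ letters, which gives (i). From the code and the next letter we can compute the next code level by level, using the maximum rule for colors. This gives (ii). The gaps of $S_{\log_2k}$ give (iii). The number of codes is at most $K\exp(O((\log\log n)^2\log^* n))\le K^2$.
\qed

\subsection{A Single Bias Dies Out: Proof of Theorem \ref{thm:range}}\label{app:range}

The \emph{public data} $\cP$ of the tree are the identifiers of the inner nodes, the types and signs of the links, and the state of each leaf up to the flip. The \emph{hidden variables} are the flips of the leaves, the bits of the inner nodes, and the readings. Histories are functions of $\cP$ and do not depend on the types. Write $\av f=\E[f\mid\cP]$.

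A \emph{subtree} is a leaf, or an inner node up to some time together with everything below it. The \emph{block} of a probe consists of its reading and the hidden variables of the subtree below it. The joint law is a product of factors, one for each random choice.

\begin{lemma}\label{lem:struct}
\begin{itemize}
\item[(a)] The signs are uniform, and independent of each other and of the rest of $\cP$.
\item[(b)] Given $\cP$, the hidden variables of a subtree have a flip-invariant law, which depends only on the public data of that subtree.
\item[(c)] Let a link $e$ of step $r$ join $u$ to its child $v$. If $f,f'$ are odd functions on the subtrees of $u,v$ at time $r-1$, then
\[ \av{ff'}=\one\{e\text{ regular}\}\,\frac{\lambda_1}{\kappa_r}\,Y_e\,\av{fs_u}\av{f's_v}. \]
\item[(d)] Let a node $u$ of height at least $L$ create a bit $\beta$ in step $t$. Then $\av{\beta f}=0$ whenever $f$ depends only on hidden variables of the subtree of $u$ at time $t$ other than $\beta$ and the blocks of $\cE$. In particular, distinct bits of $u$ are orthogonal given $\cP$. Moreover $\E|M-\mathrm{clip}(M)|\le n^{-10}$.
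\end{itemize}
\end{lemma}
\proof
We prove (a)--(c) by induction as the tree is generated. Suppose that $u$ meets $v_1,\dots,v_m$ in step $r$. Given the public data so far, their subtrees are independent and flip-invariant. Given also the hidden variables and the new types, the new signs have probability
\[ 2^{-m}\prod_i(1+\rho_iY_is_us_{v_i}),\qquad \rho_i=\one\{\text{link $i$ regular}\}\,\lambda_1/\kappa_r . \]
Every effective spin has mean zero. So the product averages to $1$, and this remains true if the hidden variables of any one of the subtrees are held fixed. Hence the new signs are uniform, and conditioning on them does not change the law of any single subtree. Multiplying the product by $ff'$ before averaging gives (c). The new readings and bits are drawn by a rule that commutes with the flip, so the merged subtree is flip-invariant.

For (d), the view of $u$ contains only links of the tree, and no link stored inside a leaf. Views stop at probes, and a reading is used only to create its target. Thus, in the subtree of $u$ at time $t$, the only factor joining a block of $\cE$ to any other hidden variable is the one that creates $\beta$. Given $\cP$, these blocks are therefore flip-invariant, and independent of each other and of the arguments of $f$. Flipping them all negates $\mathrm{clip}(M)$, so $\av{\beta f}=0$.

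Now condition on all public data except the signs of $\cE$. By (a), $\hat Y_e$ is the conditional mean of $Y_e$ given the history of $u$. There are $\exp(O(K^4))$ histories. So, except with probability $n^{-20}$, the actual history has conditional probability at least $\exp(-O(K^4))$. Then $\sum\hat Y_e^2=O(K^4)$ by Fact~\ref{fact:level}, and $\sum A_e^2=O(K^{-2})$ by (\ref{eq:small}). Given $\cP$, the readings in (\ref{eq:mean}) are independent uniform signs. By Hoeffding's inequality, $|M|>1$ then has probability $\exp(-\Omega(K^2))$. Since always $|M|\le|\cE|\le n$, the last claim follows.
\qed

\head{The recursion along the spine.}
The \emph{spine} is the path $v_0,\dots,v_N$ from the leaf of $g$ to the root. Node $v_i$ has height $i$. Let $e_i$ join $v_{i-1}$ to $v_i$, in step $r_i$ and with sign $Y_i$. For a source or bit $\alpha$, put $\psi_i(\alpha)=\av{g\,\alpha_{v_i}}$, using the last value that $\alpha_{v_i}$ takes in the tree.

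Let $\cO_i$ be the $\sigma$-field generated by the last history of $v_i$ and by the public data outside the subtree of $v_i$, including the type and sign of $e_{i+1}$. Then $\cO_0\supseteq\cO_1\supseteq\cdots$. We write $X\approx X'$ if $\E|X-X'|\le K^{O(L)}n^{-10}$.

We claim that for $i\ge L$, and for $\beta$ equal to $b^{r_i}$ or to any record,
\begin{align}
\psi_i(s)&=\one\{e_i\text{ regular}\}\,\lambda_1Y_i\,\psi_{i-1}(s)+\theta\,\psi_i(b^{r_i}),\label{eq:s}\\
\psi_i(\beta)&\approx\sum_{j=i-L}^{i-k}\ \sum_\alpha\ \tfrac12\,\one\{E_{ji}(\alpha,\beta)\}\,A_{e_{j+1}}\,\psi_j(\alpha).\label{eq:beta}
\end{align}
Here $E_{ji}(\alpha,\beta)$ is the event that $e_{j+1}$ is a probe of type $(\alpha,\beta)$ and $e_{j+2},\dots,e_i$ are regular. The coefficient $A_{e_{j+1}}$ is the one used by $v_i$ to create $\beta$, and it is $0$ if $e_{j+1}\notin\cE$. The whole multiplier of $\psi_j(\alpha)$ is $\cO_j$-measurable and at most $1$ in absolute value.

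To prove the claim, distinguish three kinds of bits of $v_i$.
\begin{itemize}
\item \emph{Bits present before step $r_i$.} Apply Lemma~\ref{lem:struct}(c) with $f'=g$. By orthogonality, just before that step $\av{s^2}=\kappa_{r_i}$ and $\av{c^xs}=0$. This gives the first term of (\ref{eq:s}), and $\psi_i(c^x)=0$ for the older records.
\item \emph{Bits created after step $r_i$.} All paths used for such a bit end with a later link, so the leaf of $g$ is in no block of $\cE$. By Lemma~\ref{lem:struct}(d), $\psi_i$ vanishes on it.
\item \emph{Bits created in step $r_i$.} Replace the bit by its mean, and that mean by $M$. The error is bounded by Lemma~\ref{lem:struct}(d). A reading off the spine is uncorrelated with $g$. The reading of $e_{j+1}$ has $\av{g\zeta}=\psi_j(\alpha)/2$.
\end{itemize}
For records of the first two kinds the right side of (\ref{eq:beta}) is also zero. This proves the claim.

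\begin{lemma}\label{lem:dead}
Let $4L<m\le N$, and let $\varphi$ be $\cO_m$-measurable with $|\varphi|\le2$. Then $\E[\varphi\,\psi_m(\alpha)]\approx0$ for every source $\alpha$.
\end{lemma}
\proof
For $i\le m$ define
\[ \Phi_i=\varphi\prod_{j=i+1}^m(\bar\lambda Y_j),\qquad y_i(\alpha)=\E[\Phi_i\psi_i(\alpha)],\qquad z_i=\sum_xy_i(c^x). \]
Multiply (\ref{eq:beta}) by $\Phi_i$ and take expectations. In each term we may replace $\hat Y_{e_{j+1}}$ by $Y_{j+1}$. Indeed, $\hat Y_{e_{j+1}}$ is the conditional mean of $Y_{j+1}$ given the history of $v_i$ at time $r_i$ and all public data except the signs of $\cE$. Every other factor of the term is a function of these.

After this replacement, the types of $e_{j+1},\dots,e_i$ occur only in the indicator. They are independent of the other public data, and the indicator has mean $P_{i-j}$. By (\ref{eq:mean}),
\begin{equation}\label{eq:y}
y_i(\beta)\approx\sum_{j=i-L}^{i-k}\sum_\alpha\Gamma(\alpha,\,r_{j+1}\cdots r_i,\,\beta)\,y_j(\alpha)\qquad(L\le i\le m).
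\end{equation}
In particular $\theta y_i(b^{r_i})\approx-z_i$. Since $(1-\varepsilon)\lambda_1=\bar\lambda$, equation (\ref{eq:s}) gives
\begin{equation}\label{eq:ys}
y_i(s)\approx y_{i-1}(s)-z_i\qquad(L\le i\le m).
\end{equation}
Iterating these relations multiplies the errors by at most $K^{O(L)}$.

Let $x_i=x(r_1\cdots r_i)$. We show that $y_i(c^x)\approx0$ if $i\ge2L$ and $x\ne x_i$. Unroll (\ref{eq:y}) until each branch reaches a term $y_j(s)$ or a position $j<L$. A branch of the first kind requires $x=x_i$, by Lemma~\ref{lem:parse}(i) and (ii). A branch of the second kind requires $x=x'\cdot(r_{j+1}\cdots r_i)$ for some code $x'$. This word has more than $L$ letters, so again $x=x_i$.

Hence $z_i\approx0$ at unmarked positions $i\ge2L$. At a marked position $i\ge3L$, equation (\ref{eq:y}) now reads
\[ z_i\ \approx\ y_{i-L}(s)-\sum_{i-L<j\le i-k}z_j . \]
No position strictly between $i-k$ and $i$ is marked. So by (\ref{eq:ys}) the right side is $\approx y_{i-1}(s)$, and then $y_i(s)\approx0$. Some position in $[3L,4L]$ is marked. At every later position, induction gives $z_i\approx0$ and $y_i(s)\approx0$, and hence $y_i(c^x)\approx0$ for all $x$. Take $i=m$.
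\qed

\head{Proof of Theorem \ref{thm:range}.}
Let $\mathcal A$ be the event that $e_{5L+2},\dots,e_N$ are all regular.

Outside $\mathcal A$, split according to the last probe $e_{j+1}$ of the spine and its source $\alpha$. Here $j>5L$, and each such event belongs to $\cO_j$. The state of the root, and all factors outside the block of $e_{j+1}$, depend on this block only through the reading $\zeta$. Given $\cP$, sum over the hidden variables outside the block. The normalizing sum is the same for $\zeta=\pm1$, by flip invariance. So the conditional mean of $F$ is $\varphi_0+\varphi\zeta$, where $\varphi$ is $\cO_j$-measurable and $|\varphi|\le1$. Since $\av g=0$, we get $\av{gF}=\varphi\psi_j(\alpha)/2$. By Lemma~\ref{lem:dead}, each of these events contributes $\approx0$.

On $\mathcal A$, cut the tree above $v_j$, where $j=6L+1$. The state of the root contains no hidden variable of the subtree of $v_j$. Factors above the cut involve that subtree in two ways. One is the factor of $e_{j+1}$, which is affine in $s_{v_j}$. The other is through readings in the view of $v_j$ whose targets are created later. On $\mathcal A$ those probes are off the spine. No factor below the cut joins their blocks to other variables, so we may count these blocks as lying above the cut.

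Summing over the variables above the cut gives $\av{gF}=\varphi\,\psi_j(s)$ with $|\varphi|\le2$. Views have depth $L$, so $\varphi\one_{\mathcal A}$ is $\cO_{5L+1}$-measurable. Now apply (\ref{eq:s}) and (\ref{eq:beta}) at positions $6L+1,\dots,5L+2$. On $\mathcal A$ this expresses $\psi_j(s)$, up to $\approx$, through $K^{O(1)}$ terms $\psi_i(\alpha)$ with $4L<i\le5L+1$. Each has a bounded $\cO_i$-measurable multiplier. As $\cO_{5L+1}\subseteq\cO_i$, Lemma~\ref{lem:dead} applies to every term.

Altogether $|\E[gF]|\le K^{O(L)}n^{-10}\le n^{-2}$.
\qed

\subsection{The Network Stays Symmetric: Proof of Theorem \ref{thm:sym}}\label{app:sym}

Put $\delta_0=n^{-1/5}$ and $\delta=n^{-1/8}$. Let $\Psi_t(\nu,\nu')$ be the law of the new state of an inner node in step $t$, when its old state has law $\nu$ and its partners have independent states of law $\nu'$.

\begin{lemma}\label{lem:step}
W.h.p.\ $\|\pi_0^-\|_{\sqrt n}\le\delta_0$, and $\|\pi_t-\Psi_t(\pi_{t-1},\pi_{t-1})\|_{\sqrt n}\le\delta_0$ for all $1\le t\le K$.
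\end{lemma}
\proof
Fix a test $F$ and condition on the past. The partners of a node are within total variation distance $O(K^2/n)$ of a truncated Poisson number of independent uniform nodes. So the mean of $\pi_t(F)$ is $\Psi_t(\pi_{t-1},\pi_{t-1})(F)+O(K^2/n)$.

Expose the random choices of step $t$, first pair by pair and then node by node. Each changes $\pi_t(F)$ by at most $4/n$. A pair is a link with probability at most $2K/n$, so the conditional variances sum to $O(K/n)$. By Freedman's inequality, a deviation of $\delta_0/2$ has probability $\exp(-\Omega(n^{3/5}/K))$. Hoeffding's inequality without replacement gives the same bound for $\pi_0^-(F)$. Take a union bound over the steps and the $2^{\sqrt n+1}$ tests.
\qed

Fix an execution satisfying Lemma~\ref{lem:step}. From now on the $\pi_t$ are fixed measures. Let $\pi_t^j$ be the law of the root of $\cT(t,j)$ when each leaf of time $r$ is drawn independently from $\pi_r$.

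\begin{lemma}\label{lem:unfold}
$\|\pi_t-\pi_t^N\|_{\sqrt n/2}\le R\delta_0$ for all $t\le K$.
\end{lemma}
\proof
We have $\pi_t^0=\pi_t$. For $j\ge1$ we have $\pi_0^j=\pi_0^+$ and $\pi_t^j=\Psi_t(\pi_{t-1}^j,\pi_{t-1}^{j-1})$. Compare the latter with $\Psi_t(\pi_{t-1},\pi_{t-1})$ by replacing one argument of the rule at a time. If the other arguments are fixed, the expected value of a test of size $h$ is a test of size $h+h'$ of the remaining one, where $h'=O(\Delta R)$. Therefore $e(t,j)=\|\pi_t-\pi_t^j\|_{\sqrt n-th'}$ satisfies
\[ e(t,j)\le\delta_0+e(t-1,j)+\Delta\,e(t-1,j-1),\qquad e(0,j)\le\delta_0,\qquad e(t,0)=0 . \]
So $e(t,N)\le(K+1)(1+K\Delta)^N\delta_0\le R\delta_0$. Finally $Kh'\le\sqrt n/2$.
\qed

Let $h_t=(K-t+1)n^{0.42}$. We prove $\|\pi_t^-\|_{h_t}\le\delta$ by induction on $t$. The case $t=0$ is in Lemma~\ref{lem:step}. Take a test of size $h_t$, and let $F$ be its odd part. We must bound $\pi_t(F)$, which is within $R\delta_0$ of $\pi^N_t(F)$.

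Fix the shape of $\cT(t,N)$. It has at most $R$ nodes. The laws $\nu_1,\nu_2,\dots$ of its leaves are among $\pi_0,\dots,\pi_{t-1}$. Write $\nu_i=\nu_i^++\nu_i^-$, and expand the product of these laws according to the first two leaves that carry $\nu^-$. There are three kinds of terms.

\emph{No leaf carries $\nu^-$.} The law of the root is flip-invariant, so this term is zero.

\emph{Only leaf $i$ carries $\nu^-$.} The density $g=d\nu_i^-/d\nu_i^+$ is odd and $|g|\le1$. By Theorem~\ref{thm:range}, this term is at most $n^{-2}$ in absolute value.

\emph{The first two such leaves are $i<i'$.} Every other leaf carries a probability measure, either $\nu^+$ or $\nu$. Fix the states of those leaves. Let $\Phi(X,X')$ be the expected value of $F$ when leaves $i,i'$ have states $X,X'$. We must bound $\nu_i^-(G)$, where $G(X)=\nu_{i'}^-(\Phi(X,\cdot))$. Each $\Phi(X,\cdot)$ is a test of size $h_t+O(R^2)\le h_{t-1}$, so $|G|\le\delta$ by induction.

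Draw $\lceil n^{2/5}\rceil$ independent states $X'$ from $\nu_{i'}$, with flips $\tilde X'$. Let $\hat G(X)$ be the average of $(\Phi(X,X')-\Phi(X,\tilde X'))/2$ over this sample, truncated to $[-\delta,\delta]$. For each $X$ we have $\E|\hat G(X)-G(X)|\le\delta_0$. Hence some sample satisfies $\nu_i^+(|\hat G-G|)\le\delta_0$. With this sample written into the program, $\hat G/\delta$ is a test of size $h_t+O(n^{2/5}R)\le h_{t-1}$. By induction, and since $|\nu_i^-|\le\nu_i^+$, we get $|\nu_i^-(G)|\le\delta^2+\delta_0$.

Adding the terms and averaging over shapes,
\[ |\pi_t(F)|\ \le\ R\delta_0+Rn^{-2}+R^2(\delta^2+\delta_0)\ \le\ \delta . \]
This completes the induction.
\qed

\section{Proofs of the Protocol's Analysis}\label{app:protocol}

\subsection{Label Propagation: Proof of Theorem \ref{thm:p1}}

Let $\sigma_j$ be the community of the node named $j$. The \emph{score} of $u$ is $z_u=\sum_j\mu_u(j)\sigma_j$. Let $G$ be the mean score of community $+1$ minus that of community $-1$. Let $S=\max_uz_u-\min_uz_u$ and $\gamma=\max_j\frac1n\sum_u\mu_u(j)$. Initially $G=S=2$ and $\gamma=1/n$.

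\begin{lemma}\label{lem:window}
Suppose that an iteration starts with $\gamma\le D^{-5}$, $S\le2G$ and $G\ge D^{-1/2}$. Let $\bar z$ be the mean of all scores. With probability $1-n^{-5}$ the new lists have $\Theta(D^4)$ entries, and the new values satisfy
\[ \gamma'\le C_0D\gamma,\qquad |z'_u-\bar z-\sigma_u\lambda G/2|\le\lambda G/6\quad\text{for all }u . \]
In particular $G'\ge2\lambda G/3$ and $S'\le4\lambda G/3\le2G'$.
\end{lemma}
\proof
Let $P_{uv}$ be the sum of $p^t_{uv}$ over the $W$ broadcast steps, so that $\sum_vP_{uv}=\Theta(W)$. The adversary chooses $p^t_{uv}$ before the broadcast labels are drawn. So, for a function $\phi$ on labels, the sum of $\phi$ over the labels received by $u$ has compensator $\sum_vP_{uv}\sum_j\mu_v(j)\phi(j)$. By Freedman's inequality the following hold, each with probability $1-n^{-10}$:
\begin{itemize}
\item the number of labels received by $u$ is $\sum_vP_{uv}\pm O(\sqrt{W\log n})$;
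\item the sum of their values $\sigma_j$ is $\sum_vP_{uv}z_v\pm O(\sqrt{W\log n})$;
\item a given label arrives at $u$ only $O(\log n)$ times, since its compensator is $O(W\gamma)=O(1)$.
\end{itemize}

After the extinction, the first two quantities become sums $\sum_jw_j\one\{j\text{ survives}\}$ with $\sum w_j^2=O(W\log n)$. The seed is independent of the weights $w_j$. For $r=2\lceil\log n\rceil$, the $r$-th central moment of such a sum is as in the independent case, hence at most $(r\sum w_j^2)^{r/2}$. So the sum is within $\sqrt W\log^2n$ of its mean with probability $1-n^{-\omega(1)}$. Thus the new list has $\Theta(W/D)=\Theta(D^4)$ entries, and
\[ z'_u=\frac{\sum_vP_{uv}z_v}{\sum_vP_{uv}}\pm O(D^{-3/2}\log^2n). \]
With the unperturbed weights $p$ and $q$, this weighted mean would be $\bar z+\sigma_u\lambda G/2+O(1/n)$. Multiplying the weights by factors in $[1-\eta,1+\eta]$ moves the normalized weights by at most $\eta$ in total variation. So the total error is at most $\eta S+1/D\le\lambda G/8+1/D\le\lambda G/6$.

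It remains to bound $\gamma'$. Let $X$ nodes broadcast label $j$ in some step, and let $X'$ copies of it be received. Then $X'$ is at most twice the number of edges at those nodes. Hence, given the past, $\E e^{X'}\le\E e^{O(X)}\le e^{O(n\gamma)}$. By Markov's inequality, with probability $1-n^{-10}$ all $W$ steps deliver $O(Wn\gamma+\log n)$ copies. This is $O(Wn\gamma)$, since $\gamma\ge1/n$. Dividing by $n$ and by the list size gives $\gamma'\le C_0D\gamma$.
\qed

We have $I\le\sqrt{\log n}/C_1+1$, so $(2\lambda/3)^I\ge D^{-1/2}$ if $C_1$ is large. By this and the definition of $I$, Lemma~\ref{lem:window} applies in every iteration. At the end, the scores of the two communities are separated by an interval of length $\Omega(D^{-1/2})$. Its interior contains a multiple $\vartheta$ of $1/D$, and the candidate given by $\vartheta$ and $o_j=\sigma_j$ is $\sigma$.

Each label survives all iterations with probability $D^{-I}$, and these events are $r$-wise independent. The expected number of survivors is $n/D^I\le\Lambda/D$. By the $r$-th factorial moment, more than $\Lambda$ survive with probability at most $(2/D)^r$.
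\qed

\subsection{Choosing a Candidate: Proof of Theorem \ref{thm:p2}}

For any labeling $f$, the quantity $\sigma_u\sigma_v-f(u)f(v)$ is zero or has the sign of $\sigma_u\sigma_v$. The same holds for the adversary's change to the probability of $\{u,v\}$. Undoing these changes can only decrease the left side below, so
\begin{equation}\label{eq:cut}
\sum_{u<v}p^t_{uv}\big(\sigma_u\sigma_v-f(u)f(v)\big)\ \ge\ \frac{p-q}4\big(n^2-(\sigma\cdot f)^2\big)-\frac{p+q}4\Big(\sum_uf(u)\Big)^2 .
\end{equation}

There are at most $3D\,2^\Lambda$ candidates, and they are fixed before the sampling step. For each of them, the node sum and the edge sum are within $\xi m$ of their means, except with probability $e^{-\Omega(m)}$. As $m=\Lambda^2$, w.h.p.\ this holds for all candidates, and there are $O(m)$ samples.

Then $\sigma$ meets the balance constraint. The chosen $f$ therefore has $|\sum_uf(u)|\le2\xi n$, and it makes the left side of (\ref{eq:cut}) at most $2\xi n$. Since $pn$ and $qn$ are constants, $(\sigma\cdot f)^2\ge(1-O(\xi))n^2$.
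\qed

\subsection{Majority Rule: Proof of Theorem \ref{thm:p3}}

Say that $f$ is close to $\sigma$ rather than $-\sigma$. In each step, given the past, the sum of $\sigma_uf(v)$ over the neighbors $v$ of $u$ has mean at least $n(p-q)/2-O(\xi)-o(1)$. For small $\xi$ this is a positive constant. Expose the edges at $u$ one at a time. The increments are bounded, and the conditional variances sum to $O(1)$ per step. By Freedman's inequality, the total over $C_2\log n$ steps is positive with probability $1-n^{-2}$ if $C_2$ is large. A union bound over $u$ finishes the proof.
\qed

\end{document}
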